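# Tanimoto Medians of Projective Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract** Metacluster-based methods for projective clustering ensembles replace each group of projective clusters with a single cluster. The ideal replacement is a Tanimoto median, that is, a nonnegative rank-one matrix whose total Tanimoto distance from the group is least. This median is regarded as intractable, and voting rules are used in its place.

We ask which ingredient causes the difficulty, and show that it is the upper bound on object memberships. If memberships may exceed one, a global optimum can be computed to within $2^{-\ell}$ in deterministic time polynomial in the input size and in $\ell$. If they are capped at one, an additive error of 1 is already NP-hard to achieve, even with one object and two-feature subspaces. The uncapped problem also becomes NP-hard if negative entries or a third factor are allowed.

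**Keywords** Clustering ensembles · Projective clustering · Tanimoto distance · Rank-one approximation · Global optimization

## 1 Introduction

High-dimensional data pose two problems for clustering: different groups live in different subspaces, and different runs of an algorithm disagree. *Projective clustering* addresses the first problem (Kriegel et al. 2009), and *clustering ensembles* address the second (Strehl and Ghosh 2002). *Projective clustering ensembles* (PCE) treat both at once (Gullo et al. 2009).

The metacluster-based approach to PCE encodes a cluster as the outer product of its object memberships and its feature weights (Gullo et al. 2011, 2015). It groups similar matrices into *metaclusters* and summarizes each group by one matrix of the same form. Under its objective function, the best summary is a Tanimoto median.

Related work suggests that such medians are hard to compute accurately. The *Jaccard median* of sets has a polynomial-time approximation scheme, but no fully polynomial one (FPTAS) unless P = NP (Chierichetti et al. 2010). *Rank-one approximation* becomes NP-hard when the squared error is replaced by the absolute error (Gillis and Vavasis 2018).

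The closest general algorithms do not settle the matter. *Mode finding* methods for sums of radial kernels take quasi-polynomial time at constant accuracy and leave the center unconstrained (Lee et al. 2021; Luo et al. 2023). *Sum-of-squares* methods for polynomials with nonnegative coefficients give an additive approximation in quasi-polynomial time (Barak et al. 2014). *Nonlinear Perron–Frobenius* methods reach high accuracy under contraction conditions that force a unique optimum (Gautier et al. 2020), and uniqueness fails here.

**Contributions** A summary involves three ingredients: the Tanimoto distance, the rank-one coupling of objects with features, and the cap on memberships. We ask whether the first two suffice to make the problem hard. They do not, unless P = NP: we give a polynomial-time algorithm for the uncapped median, with polylogarithmic dependence on the inverse error. We know of no earlier FPTAS for this problem. We also prove that the capped median has no FPTAS unless P = NP. This strengthens a hardness claim of Gullo et al. (2015), whose proof has a gap.

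The algorithm rests on the observation that global optimality implies a Sobolev inequality for a matrix that is known up to two scalars. As a consequence, a constant number of input clusters suffices to locate the optimum approximately. Near the optimum, the objective is strongly concave in all but a constant number of directions.

Several tools are borrowed. Weinstein (1999) relates ground states on lattices to discrete Sobolev inequalities. Such inequalities are known to control eigenvalue counts (Frank et al. 2010) and, through truncation, the tails of Green functions (Grüter and Widman 1982). Our sampling step is a form of Maurey's method (Pisier 1981). Our last step combines the classical Lyapunov–Schmidt reduction with polynomial optimization in fixed dimension, which Lee et al. (2021) also use. The results are theoretical, and we report no experiments.

**Organization of the paper** Section 2 reviews how metaclusters have been summarized. Section 3 states the main results and describes the structure of an optimum. Section 4 presents the algorithm, and Sect. 5 concludes. All proofs are in the Appendix.

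## 2 Early summarization of metaclusters

Let $\mathcal D$ be a set of objects and $\mathcal F$ a set of features. A *projective cluster* consists of memberships $\Gamma\in[0,1]^{\mathcal D}$ and a probability vector $\Delta$ on $\mathcal F$. Its *projective matrix* is $X=\Gamma\Delta^T$, where vectors are columns. With the Frobenius inner product, the Tanimoto similarity is

$$J(X,Y)=\frac{\langle X,Y\rangle}{\|X\|^2+\|Y\|^2-\langle X,Y\rangle}
=h\!\left(\frac{\langle X,Y\rangle}{\|X\|^2+\|Y\|^2}\right),\qquad h(z)=\frac z{1-z}. \tag{1}$$

The second form underlies the series expansion of Tripp et al. (2023). The Tanimoto distance is $1-J$.

A *metacluster* is a list $X_1,\dots,X_m$ of nonzero projective matrices with rational entries. We call these its *members*, and allow repetitions. Minimizing the total distance from the members amounts to maximizing

$$S(X)=\sum_{i=1}^m J(X,X_i).$$

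Gullo et al. (2015, Lemma 1) state that this is NP-hard in a special case called CB-PCE RESTRICTED. In that case there is one object, all memberships equal one, and the members are uniform on subspaces of a common size. Their algorithms therefore obtain $\Gamma$ and $\Delta$ by two separate votes.

**Weaknesses of the early hardness argument** Their reduction rescales the binary vectors of a Jaccard median instance to probability vectors. This preserves similarities between binary vectors. The summary, however, may be any probability vector, so a no-instance can become a yes-instance.

*Example 1* Take one object and the members $(1,0)$ and $(0,1)$. Each rescaled nonzero binary vector has $S=1$. The vector $(3/4,1/4)$ has $S=6/7+2/11=80/77>1$.

## 3 Projective medians

### 3.1 Capped and uncapped formulations

**Problem 1** (CAPPED MEDIAN) Given a metacluster, maximize $S(\Gamma\Delta^T)$ over probability vectors $\Delta$ and vectors $\Gamma$ with $0\le\Gamma\le1$.

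**Problem 2** (UNCAPPED MEDIAN) Given a metacluster, maximize $S(\Gamma\Delta^T)$ over probability vectors $\Delta$ and vectors $\Gamma\ge0$.

Problem 2 treats memberships as weights, and ranges over all nonnegative matrices of rank at most one. We denote its optimum by $S^*$.

**Theorem 1** *There is a deterministic algorithm that, given a metacluster and an integer $\ell\ge1$, returns a rational feasible solution of UNCAPPED MEDIAN with value at least $S^*-2^{-\ell}$. Its running time is polynomial in $\ell$ and in the bit size of the input.*

**Theorem 2** *It is NP-hard to approximate the optimum of CAPPED MEDIAN within additive error 1. This holds even if there is one object and each member has membership one and is uniform on two features. The same holds for CB-PCE RESTRICTED. In particular, neither problem has an FPTAS unless P = NP.*

Theorem 1 also needs both nonnegativity and the restriction to two factors.

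**Theorem 3** *It is NP-hard to approximate the optimum of UNCAPPED MEDIAN within additive error 1 if the members and the summary are instead* (a) *arbitrary real rank-one matrices, or* (b) *nonnegative rank-one tensors of order three.*

### 3.2 Structure of an uncapped median

Write $X_i=\alpha_i a_ib_i^T$, with $\alpha_i>0$ and nonnegative unit vectors $a_i,b_i$. Pad these vectors with zeros so that both lie in $\mathbb R^n=\mathbb R^{\mathcal D}\oplus\mathbb R^{\mathcal F}$. For $t\in\mathbb R$ and $y\in\mathbb R^n\setminus\{0\}$, define

$$\beta_i(t)=\frac1{2\cosh(t-\ln\alpha_i)},\qquad B_i(t)=\beta_i(t)(a_ib_i^T+b_ia_i^T),\qquad F(y,t)=\sum_i h\!\left(\frac{y^TB_i(t)y}{y^Ty}\right).$$

Each $B_i(t)$ has operator norm at most $1/2$. Absolute values and minima of vectors are taken entrywise.

**Proposition 1** *For $y=(u,v)$ with $u,v\ne0$, the matrix $X(y,t)=e^t|u||v|^T/(\|u\|\|v\|)$ satisfies $S(X(y,t))\ge F(y,t)$. The maximum of $F$ equals $S^*\in[1,m]$. It is attained at a pair $(x,\tau)$ with $x\ge0$, $\|x\|=1$, and $|\tau-\ln\alpha_i|\le\ln 2m$ for some $i$.*

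Stationarity alone says little about the optimum.

*Example 2* Let $X_i=e_ie_i^T$ for $i=1,\dots,m$. Then $S(uu^T)=\sum_i h(u_i^2/2)$ for unit $u$. For every nonempty index set $I$, the vector that is uniform on $I$ gives a stationary point of value $|I|/(2|I|-1)$. At this point the objective curves upward in $|I|-1$ independent directions.

Fix the maximizer $(x,\tau)$ of Proposition 1, and abbreviate $B_i=B_i(\tau)$ and $\beta_i=\beta_i(\tau)$. Put

$$z_i=x^TB_ix,\qquad q=\sum_i h(z_i)^2,\qquad \lambda=S^*+q,\qquad L=\lambda I-\sum_iB_i .$$

Then $1/m\le q\le m$ and $1\le\lambda\le2m$. The matrix $L$ depends on the unknown optimum only through $\tau$ and $\lambda$. We write $\|y\|_L^2=\bar y^TLy$ for $y\in\mathbb C^n$.

**Lemma 1** *We have $L\succeq qI$, and $L^{-1}$ is entrywise nonnegative. Every $y\in\mathbb C^n$ satisfies*

$$\sum_i\big(|y|^TB_i|y|\big)^2\le\frac{\|y\|_L^4}{4q}. \tag{2}$$

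Inequality (2) is the Sobolev inequality. To use it, call $a_i$ and $b_i$ the two *sides* of member $i$, so that there are $2m$ sides counted with repetition. For a side $c$ of member $i$, let $c'$ be the other side, and put $z_c=z_i$, $\beta_c=\beta_i$ and $s_c=\langle c,x\rangle$. The member and its sides are *active* if $z_i>0$.

Let $\psi(z)=h(z)-z$ and $Z=\sum_iz_i\psi'(z_i)$. For active sides $c,d$, define

$$\hat c=\frac c{s_c},\qquad \nu_c=\frac{z_c\psi'(z_c)}{2Z},\qquad K(c,d)=Z\,\hat c^TL^{-1}\hat d .$$

Thus $\nu$ is a probability distribution on the active sides, and $K$ is symmetric and nonnegative. In the next three lemmas, all constants are independent of the instance.

**Lemma 2** *Every active side $c$ satisfies $\sum_d\nu_dK(c,d)=1$. Moreover, for all $t\ge1$,*

$$\nu\{d:\ z_d\le z_c,\ K(c,d)\ge t\}=O(t^{-3/2}).$$

**Lemma 3** *There is a subspace of $\mathbb R^n$ of codimension $O(1)$ whose vectors $f$ all satisfy*

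$$\frac{d^2}{ds^2}F(x+sf,\tau)\Big|_{s=0}\le-\|f\|_L^2 .$$

**Lemma 4** *There is a constant $r_0>0$ such that $(F(x+f,\tau+\sigma)-\lambda)/q$ is holomorphic and of modulus $O(1)$ on the set of $(f,\sigma)\in\mathbb C^{n+1}$ with*

$$\frac{\|f\|_L^2}{q}+\frac{m^2|\sigma|^2}{q^2}<r_0^2. \tag{3}$$

## 4 An algorithm for UNCAPPED MEDIAN

Algorithm 1 builds a polynomial list of starting points and refines each of them. It uses a constant $k$ and a grid of mesh $1/\mathrm{poly}(m)$, both fixed in the proof of Theorem 1.

---
**Algorithm 1** uncappedMedian

**Input:** a metacluster and a precision $\ell$. **Output:** a nonnegative rank-one matrix.

1. **For all** choices of sides $d_{pj}$ ($1\le p\le8$, $1\le j\le k$), and all grid values of $w_{pj}\in[0,40m^2]$, $\tilde\lambda\in[1,2m]$, $\tilde q\in[1/m,m]$ and $\tilde\tau$ within $\ln 2m$ of some $\ln\alpha_i$, perform Steps 2–5.
2. Set $\tilde L=\tilde\lambda I-\sum_iB_i(\tilde\tau)$. Skip this choice unless $\tilde L\succeq I/(2m)$.
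3. Compute $\tilde x$ by Function 2.
4. Apply the procedure of Lemma 6 to
$$\Phi(g,\xi)=\frac{F\big(\tilde x+\sqrt{\tilde q}\,\tilde L^{-1/2}g,\ \tilde\tau+\tilde q\,\xi/m\big)-\tilde\lambda}{\tilde q}.$$
5. Convert the resulting arguments $(y,t)$ of $F$ into the matrix $X(y,t)$.
6. **Return** the matrix with the largest value of $S$.
---

### 4.1 The seeding step

Function 2 estimates every $s_c$ from $8k$ chosen sides and inserts the estimates into the stationarity equation. Taking the least of eight estimates suppresses rare large errors.

---
**Function 2** seed

1. For each side $c$, set $\tilde s_c=\min_{p}\sum_{j}w_{pj}\,c^T\tilde L^{-1}d_{pj}$.
2. For each side $c$, set $\tilde z_c=\min\{1/2,\ 2\beta_c(\tilde\tau)\tilde s_c\tilde s_{c'}\}$.
3. **Return** $\tilde x=\tilde L^{-1}\sum_c\psi'(\tilde z_c)\,\beta_c(\tilde\tau)\,\tilde s_{c'}\,c$.
---

**Lemma 5** *For every $\eta>0$ there is an integer $k$, depending only on $\eta$, with the following property. If $\tilde\tau=\tau$ and $\tilde\lambda=\lambda$, then some choice of sides and of weights in $[0,40m^2]$ gives $\|\tilde x-x\|_L\le\eta\sqrt q$.*

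### 4.2 The refinement step

The refinement eliminates the strongly concave directions by a contraction, and then optimizes over the few that remain.

**Lemma 6** *For all constants $r,A>0$ and $d\ge1$ there is $\eta_0>0$ with the following property. Let $\Phi$ be holomorphic with $|\Phi|\le A$ on the Euclidean ball of radius $r$ about $0$ in $\mathbb C^{N}$. Suppose that at real points $\Phi$ is real and can be evaluated, with its first two derivatives, to any number of bits in polynomial time. Suppose also that some real $w^*$ satisfies $\|w^*\|\le\eta_0$ and $\nabla\Phi(w^*)=0$, and that $\nabla^2\Phi(w^*)\preceq-I/2$ on a subspace of codimension at most $d$.*

*Then, without knowing $w^*$, one can find a real $w$ with $\Phi(w)\ge\Phi(w^*)-2^{-\ell}$ in time polynomial in $N$, $\ell$ and the size of the description of $\Phi$.*

### 4.3 Computational analysis

The loop of Algorithm 1 has $m^{O(1)}$ iterations. Each performs linear algebra in dimension $n$ and maximizes one polynomial of degree $O(\ell)$ in $O(1)$ variables. The exponents obtained from our proofs are very large, so the algorithm is not practical as it stands. Table 1 summarizes the results.

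**Table 1** Complexity of summarizing a metacluster

| Factors | Entries | Cap on memberships | Complexity |
|---|---|---|---|
| two | nonnegative | no | polynomial time for error $2^{-\ell}$ |
| two | nonnegative | yes | NP-hard for error 1 |
| two | real | no | NP-hard for error 1 |
| three | nonnegative | no | NP-hard for error 1 |

## 5 Conclusion

Objects and features can be summarized jointly under the Tanimoto distance, to any precision and in polynomial time, provided memberships are treated as nonnegative weights. Capping them at one makes the problem NP-hard.

Theorem 1 does not solve the full PCE problem, which also chooses the metaclusters and requires each object's memberships to sum to one. For given metaclusters, it provides a computable lower bound on the cost of every consensus. A practical algorithm with the same guarantee remains to be found.

## Appendix: Proofs

### A.1 Proofs of Sect. 3.1

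Theorem 1 is proved in Sect. A.3. The reductions below use the theorem of Motzkin and Straus (1965): for a graph with adjacency matrix $A$ and clique number $\omega$, the maximum of $f^TAf$ over probability vectors $f$ is $1-1/\omega$. It suffices to establish an inverse-polynomial gap, because repeating all members multiplies the gap.

**Proof of Theorem 2** Computing $\omega$ is NP-hard for regular graphs, by complementation from independent set in cubic graphs (Garey and Johnson 1979). Take a $D$-regular graph on $N$ vertices, with $D\ge1$ and $N$ large. Put

$$\phi=N^{-5},\qquad\delta=\frac{1-4\phi}{3N},\qquad\theta=\frac{\delta(1-16\phi)}D,$$

and let $1/\varepsilon$ be a sufficiently large fixed power of $N$.

Each vertex $v$ receives a *block* of four *classes* $(v,1),\dots,(v,4)$, each containing $1/\varepsilon$ features. Give unordered pairs of distinct classes the weight $W=W^0+\varepsilon W^1$, where the only nonzero values are:

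- $W^0=1/3$ on every pair within a block;
- $W^1=4\delta/3$ on the three pairs among $(v,1),(v,2),(v,3)$;
- $W^1=\theta$ on $\{(v,k),(v',k)\}$, for every edge $vv'$ and every $k$.

Each pair $e=\{j,l\}$ of features from distinct classes gives a member $(e_j+e_l)/2$ with weight $w_e=\varepsilon W$. The weights have a polynomially bounded common denominator, so repetitions realize them up to a common factor. Every feature has weighted degree $d_j\in[1,1+\varepsilon]$.

A summary is a vector $x\ge0$ with $\sum_jx_j\le1$. Its value is

$$S(x)=\sum_ew_e\frac{s_e}{1+Q-s_e},\qquad s_e=x_j+x_l,\quad Q=2\|x\|^2 .$$

*Step 1: an optimum is spread out.* The uniform probability vector has $s_e=Q$ for all $e$, and hence value at least 1. Let $x$ be optimal. Since $Q\ge s_e^2$, all denominators are at least $3/4$. Also $\sum w_es_e^2\le(1+\varepsilon)Q/2+\varepsilon$. Therefore

$$1+Q\le(1+Q)S(x)=\sum_ew_es_e+\sum_e\frac{w_es_e^2}{1+Q-s_e}\le(1+\varepsilon)\Big(1+\frac23Q\Big)+\frac43\varepsilon .$$

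This gives $Q\le8\varepsilon$. Scaling $x$ up increases $S$ as long as $Q<1$, so $\sum_jx_j=1$. Thus the two problems in the theorem have the same optimum on this instance.

*Step 2: an optimum is constant on classes.* Write $x=\bar x+g$, where $\bar x$ averages $x$ over each class. Put $\gamma=1+2\|\bar x\|^2$, so that $1+Q=\gamma+2\|g\|^2$. Then

$$\frac{(1+Q)s_e}{1+Q-s_e}\le\frac{\gamma s_e}{\gamma-s_e}.$$

Expand the right side about $\bar s_e=\bar x_j+\bar x_l$ and sum with weights $w_e$. The linear terms cancel within each pair of classes, and $\sum_ew_e(g_j+g_l)^2=\sum_jd_jg_j^2$. Half the second derivative is $1+O(\sqrt\varepsilon)$, because $s_e,\bar s_e\le\sqrt{8\varepsilon}$. Hence

$$(\gamma+2\|g\|^2)S(x)\le\gamma S(\bar x)+\tfrac32\|g\|^2 .$$

As $S(x)\ge\max\{1,S(\bar x)\}$, we get $g=0$.

*Step 3: expansion in $\varepsilon$.* Let $p$ be the probability vector of class masses and put $R=2\|p\|^2$. Let $\sigma$ denote the total mass of a pair of classes. Summing over pairs, we have uniformly in $p$

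$$S=\sum\frac{W\sigma}{1-\varepsilon(\sigma-R)}=1+\varepsilon S_1+\varepsilon^2S_2+O(\varepsilon^3),$$

where

$$S_1=\sum W^0\sigma(\sigma-R)+\sum W^1\sigma,\qquad S_2=\sum W^0\sigma(\sigma-R)^2+\sum W^1\sigma(\sigma-R).$$

Let $\chi$ be the indicator of the classes with $k\le3$, and let $\Pi$ subtract the mean within each block. The first sum in $S_1$ is $-\frac43\|\Pi p\|^2$, and the second is $\theta D+\frac83\delta\langle\chi,p\rangle$. So

$$S_1=c_1-\tfrac43\|\Pi(p-\delta\chi)\|^2,\qquad c_1=\theta D+2\delta+N\delta^2 .$$

The maximizers of $S_1$ form the set

$$\mathcal P=\Big\{p:\ p_{v,k}=\delta\chi_{v,k}+f_v,\ \ f\ge0,\ \ \sum_vf_v=\phi\Big\}.$$

If $\|\Pi(p-\delta\chi)\|=t$, then $p$ lies within $O(Nt)$ of $\mathcal P$: take $f_v=p_{v,4}$ and adjust its sum to $\phi$. Moreover, $S_2$ is $\mathrm{poly}(N)$-Lipschitz and does not depend on $\varepsilon$. Maximizing $-\frac43\varepsilon t^2+\varepsilon^2\mathrm{poly}(N)\,t$ over $t$ gives

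$$\max S=1+\varepsilon c_1+\varepsilon^2\max_{\mathcal P}S_2+O(\varepsilon^3\mathrm{poly}(N)). \tag{4}$$

*Step 4: evaluation on $\mathcal P$.* Put $y=\|f\|^2$. Write $\equiv$ for equality up to an explicit constant independent of $f$. On $\mathcal P$ we have

$$R=2\delta(1+2\phi)+8y,\qquad\sum W^0\sigma=1,\qquad\sum W^0\sigma^2=R-N\delta^2,\qquad\sum W^0\sigma^3\equiv36\delta y+16\sum_vf_v^3 .$$

The three kinds of weights therefore contribute the following terms to $S_2$, up to constants:

$$\delta y\,(4-64\phi+16N\delta)+16\sum_vf_v^3-64y^2,\qquad\delta y\,(16-64N\delta-64\phi),\qquad4\theta(f^TAf-Dy).$$

Since $3N\delta=1-4\phi$, the terms linear in $y$ cancel. Thus, for an explicit constant $c_2$,

$$\Big|\max_{\mathcal P}S_2-c_2-4\theta\phi^2(1-1/\omega)\Big|\le16\phi^3=16N^{-15}.$$

Changing $\omega$ by one changes $4\theta\phi^2(1-1/\omega)$ by at least $N^{-14}$. By (4), an inverse-polynomial approximation of $\max S$ determines $\omega$. An FPTAS for the total similarity or the total distance would provide one, since both are at most $m$. ∎

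**Proof of Theorem 3** (a) Barak et al. (2012) prove that it is NP-hard to approximate

$$\Lambda=\max_{\|u\|=1}\sum_{i=1}^N\langle g_i,u\rangle^4$$

within a factor $1+1/\mathrm{poly}$. Rescale so that $1/2\le\max_i\|g_i\|\le1$. Let $1/\varepsilon$ be a large, polynomially bounded integer and let $T=\varepsilon^{-9}$. For each $i$, form $T$ vectors $a=\varepsilon g_i+e$, each with its own new coordinate vector $e$. Take the members $aa^T$ and $-aa^T$ for each of them.

Let $X=ruv^T$ with $r>0$ and unit vectors $u,v$. By (1), a pair of members contributes $2z^2/(1-z^2)$, where

$$z=\frac{r}{r^2+\|a\|^4}\langle a,u\rangle\langle a,v\rangle .$$

The prefactor is at most $1/2$, and it equals $1/2-O(\varepsilon^2)$ at $r=1$.

For all but $2\varepsilon^{-4}$ pairs, $|\langle e,u\rangle|$ and $|\langle e,v\rangle|$ are at most $\varepsilon^2$. Such a pair contributes at most $\frac12\varepsilon^4(\langle g_i,u\rangle^2\langle g_i,v\rangle^2+O(\varepsilon))$. Every other pair contributes at most 1. By Cauchy–Schwarz, the optimum is at most $\frac12T\varepsilon^4(\Lambda+O(N\varepsilon))$. Taking $r=1$ and $u=v$ optimal for $\Lambda$ gives a matching lower bound.

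(b) We use a trilinear form of a type familiar from tensor complexity (Hillar and Lim 2013). For a graph with edge set $E$, let $\Lambda$ be the maximum of $\sum_{\{j,l\}\in E}w_{jl}(u_jv_l+u_lv_j)$ over nonnegative unit vectors $u,v,w$. We have

$$(u_jv_l+u_lv_j)^2\le(u_j^2+v_j^2)(u_l^2+v_l^2),$$

with equality for $u=v$. The Motzkin–Straus theorem then gives $\Lambda^2=2(1-1/\omega)$.

Each of the $N=2|E|$ monomials is a product of three coordinate vectors. Form $T$ members from it by multiplying each factor by $\varepsilon$ and adding a new coordinate vector, as in (a). The same count shows that the optimum is $\frac12T\varepsilon^3(\Lambda+O(N\varepsilon))$, which determines $\omega$. ∎

### A.2 Proofs of Sect. 3.2

**Proof of Proposition 1** The first claim follows from (1), the monotonicity of $h$, and $2\|u\|\|v\|\le\|y\|^2$. Equality holds if $y\ge0$ and $\|u\|=\|v\|$, and every nonzero feasible matrix arises from such a $y$. If $u=0$ or $v=0$, then $F=0$. So $F$ and $S$ have the same supremum, which lies between $S(X_1)\ge1$ and $m$.

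Finally, $F(y,t)\le2\sum_i\beta_i(t)\le2m\max_ie^{-|t-\ln\alpha_i|}$. This gives the range of $\tau$, and compactness gives attainment. ∎

We repeatedly use the following facts, valid for $0\le z\le1/2$:

$$\psi\ge z^2,\qquad2z\le\psi'\le6z,\qquad0\le h''=\psi''\le16,\qquad zh'=h+h^2,\qquad z\psi'=(2-z)h^2 .$$

In particular, $\frac32q\le Z\le2q$ and $\sum_iz_ih'(z_i)=\lambda$. Stationarity on the unit sphere reads

$$\sum_ih'(z_i)B_ix=\lambda x. \tag{5}$$

Let $\Omega$ be the support of $x$. If $s_c>0$, then (5) gives $\lambda x\ge\beta_cs_c\,c'$. Hence $c'$ is supported in $\Omega$ and $s_{c'}>0$, and by symmetry $c$ is supported in $\Omega$ too. So active sides are supported in $\Omega$, and all other sides vanish on $\Omega$. In particular, $L$ is block diagonal with respect to $\Omega$ and its complement.

As $z_c=2\beta_cs_cs_{c'}$, equation (5) can be rewritten as

$$Lx=\sum_c\psi'(z_c)\beta_cs_{c'}\,c=Z\sum_{c\text{ active}}\nu_c\hat c. \tag{6}$$

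It follows that $Lx\ge0$ and $x^TLx=Z$.

**Proof of Lemma 1** For every real unit vector $y$, the inequality $F(y,\tau)\le S^*=\lambda-q$ says that

$$0\le\sum_i\psi(y^TB_iy)\le y^TLy-q .$$

Hence $L\succeq qI$. The nonnegative matrix $\sum_iB_i$ thus has spectral radius below $\lambda$, and the Neumann series shows that $L^{-1}$ is entrywise nonnegative.

For $y\ge0$, homogeneity and $\psi(z)\ge z^2$ give

$$\sum_i(y^TB_iy)^2\le\|y\|^2\big(\|y\|_L^2-q\|y\|^2\big)\le\frac{\|y\|_L^4}{4q}.$$

For complex $y$, apply this to $|y|$. Since the off-diagonal entries of $L$ are nonpositive, $\||y|\|_L\le\|y\|_L$. ∎

**Proof of Lemma 2** By (6), $\sum_d\nu_dK(c,d)=\langle\hat c,x\rangle=1$. For the tail bound we need an elementary fact.

*Claim.* Let $U,U'\ge0$ be independent with $\mathbb EU\ge t$, and write $\wedge$ for the minimum. Then at least one of the following holds:

$$\text{(i)}\ \ \mathbb E\big[(U-U')(U\wedge t-U'\wedge t)\big]\ge\frac{t^2}{256},\qquad\text{(ii)}\ \ \mathbb E[U\wedge t]\;\mathbb E[U'\wedge t]\ge\frac{t^2}{128}.$$

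To prove the claim, scale to $t=1$. The integrand in (i) is nonnegative, and there are three cases.

- Suppose $\Pr(U'\le\frac14)\ge\frac12$. The integrand is at least $U/8$ when $U'\le\frac14$ and $U\ge\frac12$. Since $\mathbb E[U;U\ge\frac12]\ge\frac12$, (i) holds.
- Suppose $\Pr(U'>\frac14)>\frac12$ and $\Pr(U\le\frac18)\ge\frac12$. The integrand is at least $1/64$ with probability at least $1/4$, so (i) holds.
- Otherwise $\mathbb E[U\wedge1]\ge1/16$ and $\mathbb E[U'\wedge1]\ge1/8$, which gives (ii).

Now fix $c$ and put $y=ZL^{-1}\hat c$ and $y'=y\wedge tx$. Both are nonnegative and supported in $\Omega$. On $\Omega$, write $y_j=x_jg_j$ and $y'_j=x_jg'_j$, so that $g'=g\wedge t$.

For an active member $i$, let $\mathbb E_i$ draw independent coordinates $j$ and $l$ with probabilities $(\hat a_i)_jx_j$ and $(\hat b_i)_lx_l$. Expanding the products verifies the identity

$$y^TLy'=\sum_{j\in\Omega}(Lx)_jx_jg_jg'_j+\sum_{i\text{ active}}\frac{z_i}2\,\mathbb E_i\big[(g_j-g_l)(g'_j-g'_l)\big]. \tag{7}$$

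The left side equals $Z\langle\hat c,y'\rangle\le Zt$. Every term on the right is nonnegative, and none increases when $g$ is replaced by $g'$. Hence $\|y'\|_L^2\le Zt$.

Let $d$ satisfy $z_d\le z_c$ and $K(c,d)\ge t$. Since $s_c\ge z_c$, $s_d\ge z_d$ and $Z\|L^{-1}\|\le2$, we have $K(c,d)\le2/(z_cz_d)$. Therefore $z_d\le\sqrt{2/t}$.

Also, $K(c,d)$ is the mean of $g$ under the distribution $(\hat d_jx_j)_j$. So the claim applies to the member containing $d$, with $U$ and $U'$ the values of $g$ drawn from $d$ and $d'$. The two sides of member $i$ have total $\nu$-mass at most $6z_i^2/Z$.

- For the members satisfying (i), identity (7) gives $\sum z_i\le512Z/t$. As each has $z_i\le\sqrt{2/t}$, their mass is $O(t^{-3/2})$.
- For the members satisfying (ii), we have $y'^TB_iy'\ge z_it^2/128$. Then (2) gives $\sum z_i^2=O(Z^2/(qt^2))=O(Z/t^2)$, so their mass is $O(t^{-2})$. ∎

Integrating the tail bound and using the symmetry of $K$, we obtain for $t\ge1$

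$$\max_c\sum_{d:\,z_d\le z_c}\nu_d\,(K(c,d)-t)_+=O(t^{-1/2}),\qquad\sum_{c,d}\nu_c\nu_d\,(K(c,d)-t)_+=O(t^{-1/2}). \tag{8}$$

Define $P:(\mathbb R^n,\|\cdot\|_L)\to L^2(\nu)$ by $(Pf)(c)=\sqrt Z\langle\hat c,f\rangle$. Its adjoint is $P^*g=\sqrt Z\,L^{-1}\sum_c\nu_cg_c\hat c$. Thus $PP^*$ is the operator on $L^2(\nu)$ with kernel $K$. This is a symmetric Markov operator, so $\|P\|\le1$.

**Proof of Lemma 3** The kernel $(K(c,d)-t)_+\mathbf 1[z_d\le z_c]$ has $\nu$-weighted row sums $O(t^{-1/2})$ by (8), and column sums at most 1. By Schur's test, its operator norm is $O(t^{-1/4})$. Together with its transpose it dominates $(K-t)_+$. We can therefore fix a constant $t$ for which $(K-t)_+$ has operator norm at most $1/68$.

The remaining kernel $K\wedge t$ has squared Hilbert–Schmidt norm at most $t$. By Weyl's inequality, $PP^*$ has at most $68^2t$ eigenvalues above $1/34$. Hence $\|Pf\|^2\le\|f\|_L^2/34$ on a subspace of codimension $O(1)$. We intersect this subspace with $x^\perp$.

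For $f\perp x$, the coefficient of $s^2$ in $F(x+sf,\tau)$ is

$$-\|f\|_L^2+\sum_i\psi'(z_i)f^TB_if+2\sum_ih''(z_i)(x^TB_if)^2 .$$

Inactive members contribute nothing to either sum. For an active member, put $\xi_i=\langle\hat a_i,f\rangle$ and $\xi_i'=\langle\hat b_i,f\rangle$. Then

$$f^TB_if=z_i\xi_i\xi_i',\qquad x^TB_if=\frac{z_i}2(\xi_i+\xi_i'),\qquad\|Pf\|^2=\sum_i\frac{z_i\psi'(z_i)}2(\xi_i^2+\xi_i'^2).$$

So the second term is at most $\|Pf\|^2$ and the third is at most $16\|Pf\|^2$. On our subspace, the coefficient is at most $-\|f\|_L^2/2$. ∎

**Proof of Lemma 4** Put $y=x+f$. Condition (3) implies $\|f\|<r_0$, $|\sigma|<r_0$ and $m|\sigma|<r_0q$. For small $r_0$ we have $y^Ty=1+O(r_0)$ and $\|y\|_L^2\le4q$, and also

$$\frac{\beta_i(\tau+\sigma)}{\beta_i(\tau)}=\frac1{\cosh\sigma+\tanh(\tau-\ln\alpha_i)\sinh\sigma}=1+O(|\sigma|).$$

Hence $\zeta_i=y^TB_i(\tau+\sigma)y/y^Ty$ satisfies $|\zeta_i|\le3/4$, and $F$ is holomorphic. Moreover,

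$$F(y,\tau+\sigma)-\lambda=-\frac{y^TLy}{y^Ty}+O(m|\sigma|)+\sum_i\psi(\zeta_i).$$

The first two terms are $O(q)$. So is the third, by (2) and the bound $|\psi(\zeta_i)|\le4|\zeta_i|^2=O\big((|y|^TB_i|y|)^2\big)$. ∎

### A.3 Proofs of Sect. 4

**Proof of Lemma 5** Draw the sides $d_{pj}$ independently from $\nu$, and set $w_{pj}=Z/(k\,s_{d_{pj}})$. For $\zeta=1/(20km)$ we have

$$\nu\{d:z_d<\zeta\}\le\frac{6m\zeta^2}Z\le\frac1{100k^2}.$$

Since $s_d\ge z_d$ and $Z\le2m$, all weights are at most $40m^2$ with probability at least $0.9$.

For inactive $c$, block diagonality gives $\tilde s_c=0$. For active $c$,

$$\theta_c:=\frac{\tilde s_c}{s_c}=\min_{p\le8}\ \frac1k\sum_{j}K(c,d_{pj}).$$

Take expectations over the sample and an independent $c\sim\nu$. Given $c$, the eight averages are independent with mean 1. Markov's inequality gives $\Pr(\theta_c>t)\le t^{-8}$, so $\mathbb E\theta_c^7\le8$.

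Split $K$ as $K\wedge t+(K-t)_+$. Given $c$, the first part has variance at most $t$. By (8),

$$\mathbb E|\theta_c-1|\le8\big(\sqrt{t/k}+O(t^{-1/2})\big),$$

which is $O(k^{-1/4})$ for $t=\sqrt k$. Interpolating between the first and seventh moments shows that $\mathbb E|\theta_c-1|^6\to0$ as $k\to\infty$, uniformly over instances.

Put $\kappa_c=\theta_{c'}\psi'(\tilde z_c)/\psi'(z_c)$. We have $|\tilde z_c-z_c|\le z_c|\theta_c\theta_{c'}-1|$. With $\psi''\le16$ and $\psi'(z)\ge2z$, this gives

$$|\kappa_c-1|\le|\theta_{c'}-1|+8\theta_{c'}|\theta_c\theta_{c'}-1|=O(e_c+e_c^3),$$

where $e_c=\max\{|\theta_c-1|,|\theta_{c'}-1|\}$. Since $\nu_c=\nu_{c'}$, it follows that $\mathbb E|\kappa_c-1|^2\to0$ uniformly.

Finally, (6) gives $\tilde x-x=\sqrt Z\,P^*(\kappa-1)$. Thus $\|\tilde x-x\|_L^2\le2q\sum_c\nu_c|\kappa_c-1|^2$. For $k$ large in terms of $\eta$, this is at most $\eta^2q$ with probability at least $1/2$. Some sample therefore meets both requirements. ∎

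**Proof of Lemma 6** Cauchy's estimates on complex lines, together with polarization, bound the derivatives of $\Phi$ of order at most three on the ball of radius $r/2$. The bound is a constant $C\ge1$ that depends only on $r$ and $A$. Set

$$\rho=\min\Big\{\frac r4,\frac1{12C}\Big\},\qquad\rho_1=\frac{\rho}{12C},$$

and choose a positive rational $\eta_0\le\rho_1/(3\sqrt d)$.

Since $C\eta_0\le1/10$, the Hessian at $0$ has at most $d$ eigenvalues above $-2/5$. An approximate eigendecomposition therefore yields an orthogonal splitting $\mathbb R^N=U\oplus V$ with $\dim U\le d$ and $H:=\nabla_V^2\Phi(0)\preceq-I/3$.

For $u$ and $v$ in the complexifications of $U$ and $V$, with $\|u\|<\rho_1$ and $\|v\|\le\rho$, define

$$\Theta_u(v)=v-H^{-1}\nabla_V\Phi(u+v).$$

Its derivative in $v$ has norm at most $3C\cdot2\rho\le1/2$. Also $\|\Theta_u(0)\|\le3C\|u-w^*\|\le\rho/2$. So $\Theta_u$ is a contraction of the ball of radius $\rho$.

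Its fixed point $v(u)$ is a uniform limit of holomorphic iterates, and is therefore holomorphic. For real $u$ it is real, and $O(\ell)$ iterations compute it to $O(\ell)$ bits. Write $w^*=u^*+v^*$. Uniqueness of the fixed point gives $v^*=v(u^*)$.

Thus $\varphi(u)=\Phi(u+v(u))$ satisfies $\varphi(u^*)=\Phi(w^*)$. In orthonormal coordinates on $U$, the point $u^*$ lies in the cube $[-\eta_0,\eta_0]^{\dim U}$, and $|\varphi|\le A$ on the polydisc of radius $2\eta_0$. Truncating the Taylor series at degree $D$ in each variable therefore has error $O(2^{-D})$ on the cube.

Interpolation on the product Chebyshev grid has Lebesgue constant $O(\log^dD)$. With $D=O(\ell)$, we obtain from $O(\ell^d)$ evaluations a rational polynomial within $2^{-\ell-2}$ of $\varphi$ on the cube.

In a fixed number of variables, systems of polynomial inequalities can be decided in time polynomial in their number, degree and bit size (Renegar 1992). Bisection on the value and then on the coordinates thus finds a point $u$ that maximizes the polynomial within $2^{-\ell-2}$. Return $u+v(u)$, rounded so as to lose at most another $2^{-\ell-2}$. ∎

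**Proof of Theorem 1** Let $A_0$ be the bound of Lemma 4 and $d_0$ the codimension bound of Lemma 3. Apply Lemma 6 with $r=r_0/2$, $A=2(A_0+1)$ and $d=d_0+1$. Put $\eta=\min\{\eta_0/3,\,r_0/9\}$ and take $k$ from Lemma 5. All these constants are absolute.

*Some grid point is good.* Fix the sides supplied by Lemma 5. If $\tilde\tau$ and $\tilde\lambda$ are within $\mu$ of $\tau$ and $\lambda$, then $\|\tilde L-L\|\le(m+1)\mu$. For $\mu\le1/(4m^2)$, this gives $\|\tilde L^{-1}\|\le2m$.

In this neighborhood, Function 2 consists of a well-conditioned inversion, sums and products of polynomially bounded quantities, minima, and $\psi'$ on $[0,1/2]$. It is therefore $\mathrm{poly}(m)$-Lipschitz in its numerical parameters. Also $\|L\|\le3m$. Hence a grid of mesh $1/\mathrm{poly}(m)$ contains a choice with

$$\|\tilde x-x\|_L\le2\eta\sqrt q,\qquad|\tilde\tau-\tau|\le\frac{\eta q}m,\qquad\|\tilde L-L\|,\ |\tilde q-q|,\ |\tilde\lambda-\lambda|\le\frac q{10}.$$

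*Refinement succeeds at this choice.* Here $0.9L\preceq\tilde L\preceq1.1L$. Under the change of variables in Step 4, the quadratic form in (3) is between $2/3$ and $3/2$ times the squared Euclidean norm. By Lemma 4, $\Phi$ is holomorphic and bounded by $A$ on the ball of radius $r$.

The optimum $(x,\tau)$ corresponds to a stationary point $w^*$ of norm at most $3\eta\le\eta_0$. By Lemma 3, $\nabla^2\Phi(w^*)\preceq-I/2$ on a subspace of codimension at most $d_0+1$. Lemma 6, run with precision $\ell+\lceil\log_2m\rceil+2$, therefore returns $(y,t)$ with $F(y,t)\ge S^*-2^{-\ell-2}$. By Proposition 1, $S(X(y,t))$ is at least as large.

*Bit complexity.* All quantities involved, including $\tilde L^{-1/2}$ and the derivatives of $\Phi$, can be computed to the required precision in polynomial time. The test in Step 2 may be approximate, since the good choice has $\tilde L\succeq0.9I/m$.

For the good choice, $F(y,t)\ge1/2$ forces the blocks of $y=(u,v)$ to satisfy $\|u\|\|v\|\ge\|y\|^2/(4m)$. Normalizing them is thus well conditioned, and rounding to nonnegative rational factors loses at most $2^{-\ell-2}$. Rescaling the factors then makes $\Delta$ sum to one.

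The other choices are run with the same polynomial time limit and discarded if they fail. Step 6 compares the rational candidates exactly, so the output is at least as good as the candidate from the good choice. ∎
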